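# Autocratic strategies in undiscounted stochastic games

Claude

*Autonomous unpublished manuscript*

**An autocratic strategy lets one agent impose a linear relationship on long-run payoffs, whatever its opponent does. McAvoy et al. gave a sufficient condition for such strategies in stochastic games. We seek necessary and sufficient conditions in the undiscounted limit, for finite games with observed states and actions and no ergodicity assumption. An ideal test would concern exact enforcement, allow all strategies, and apply to all such games. We prove that no semialgebraic test meets these three demands: in a six-state example, the threshold is a weighted geometric mean. We then give a semialgebraic test after relaxing each demand in turn. Exact enforcement by a finite-state strategy whose internal state the opponent may see is equivalent to an extension of the equation of McAvoy et al. with four internal states. In turn-based games, the same equation governs all strategies. Enforcement to arbitrary accuracy is equivalent to approximate solvability of one-sided forms of their equation, with the discount factor just below one and also just above one.**

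autocratic strategy | stochastic game | long-run average | zero-determinant strategy

## Significance

An agent that wants to tie an opponent's payoff to its own may not know how long the interaction will last, and its actions may change the environment irreversibly. For finite, fully observed games, we give a finite test for whether it can hold a payoff relationship to any desired accuracy over all long horizons. We also identify two settings in which exact control has such a test, and show why no algebraic test exists in general.

---

An agent who cannot choose its own payoff may still be able to decide how that payoff relates to its opponent's. Press and Dyson (1) showed this for the iterated prisoner's dilemma. McAvoy and Hauert (2) traced such "autocratic" strategies to an identity between consecutive rounds.

McAvoy et al. (3) extended the identity to stochastic games. Let $\Phi=\alpha r_X+\beta r_Y+\gamma$, where $r_X$ and $r_Y$ are the rewards of agents $X$ and $Y$. Suppose that states are observed, and let $m$ record the state together with what $X$ remembers. Their theorem says that $X$ enforces $\alpha V_X+\beta V_Y+\gamma=0$ at discount factor $\lambda$ if some function $\psi$ satisfies

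$$\mathbb E[\Phi\mid m,y]=\psi(m)-\lambda\,\mathbb E[\psi(m')\mid m,y]-(1-\lambda)\,\mathbb E[\psi(m^0)] \qquad [1]$$

for every $m$ and every action $y$ of $Y$. Here $m'$ is the next value of $m$, and $m^0$ is its initial value.

A solution for $\lambda<1$ is tied to that discount factor. At $\lambda=1$, the condition is far from necessary. Suppose that the first action of $X$ selects one of two absorbing states, with $\Phi=1$ and $\Phi=-1$. A fair coin enforces the relationship, yet no bounded $\psi$ solves Eq. **1** in either absorbing state.

Necessary and sufficient conditions are known in narrower settings. Ueda (4) and Dimou and McAvoy (5) treat repeated games. Chen et al. (6) treat turn-based games that stop almost surely, and Palasciano (7) treats a class of strategies in discounted multistate games. Without discounting, Nakamura and Ueda (8) study a periodic prisoner's dilemma. The closest result is due to Ueda (9). Assuming deterministic transitions, he characterizes when a pure strategy can keep the cumulative value of $\Phi$ bounded from every initial state.

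Approximate enforcement is a form of approachability (10). Milman (11) studies the almost-sure version in stochastic games, under assumptions that remove dependence on the initial state. For expected payoffs, Flesch et al. (12) characterize the horizon-independent version in quitting games that only the opponent can end. They and Ragel (13) give separate necessary and sufficient conditions for the horizon-dependent version in quitting and absorbing games.

Here we allow arbitrary transitions, randomized strategies, and a prescribed initial distribution. We prove three characterizations, and we show that their natural common generalization cannot be algebraic.

## Model and Goals

The state space $S$ and action spaces $A_X$ and $A_Y$ are finite. The initial state has law $\mu^0$, and actions $(x,y)$ in state $s$ lead to a state drawn from $T(s,x,y)$. Both agents observe states and past actions. Their strategies, $\pi_X$ and $\pi_Y$, may randomize and use the entire history. We rescale so that $|\Phi|\le1$, write $\Phi_t$ for its value in round $t$, and set

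$$V_\lambda=\mathbb E\Big[(1-\lambda)\sum_{t\ge0}\lambda^t\Phi_t\Big],\qquad \bar V_n=\mathbb E\Big[\frac1n\sum_{t<n}\Phi_t\Big]. \qquad [2]$$

We call $\pi_X$ *$\varepsilon$-autocratic* if $\limsup_{\lambda\uparrow1}|V_\lambda|\le\varepsilon$ for every $\pi_Y$, and *autocratic* if this holds with $\varepsilon=0$. Since $V_\lambda=(1-\lambda)^2\sum_{n\ge1}n\lambda^{n-1}\bar V_n$, asymptotic bounds on $\bar V_n$ carry over to $V_\lambda$.

A *finite-state strategy* has finitely many configurations $m$, each consisting of a game state and an internal state. It chooses a mixed action based on $m$ and, after seeing $(x,y,s')$, draws the next internal state. Every memory-$n$ strategy is of this kind, with an internal state that $Y$ can infer. A game is *turn-based* if, in each state, $\Phi$ and $T$ depend on the action of only one agent.

**Question 1.** *When does $X$ have an autocratic strategy?*

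**Question 2.** *When does $X$ have an $\varepsilon$-autocratic strategy for every $\varepsilon>0$?*

## Results

**Promises.** What Eq. **1** lacks at $\lambda=1$ is a record of the long-run value that $X$ must still deliver. Continuation promises, and their replacement by lotteries over extreme values, are established tools (5, 6, 14).

A *promise set* is a set $Z\subseteq S\times[-1,1]$ with at most two points over each state. For $z=(s,c)$, write $w(z)=c$. The set is *balanced* if some lottery on $Z$ has state marginal $\mu^0$ and mean promise zero.

A *plan* at $z$ specifies a mixed action for $X$ and, for each outcome $(x,y,s')$, a lottery for the next point $z'\in Z$ over $s'$. If $Z$ has no point over $s'$, then the plan *fails*: we set $z'=\bot$ and leave the promise unchanged. The *drift* of a plan against $y$ is

$$d(z,y)=\mathbb E[w(z')-w(z)\mid z,y]. \qquad [3]$$

**Exact Enforcement.** Our first result answers Question 1 for finite-state strategies and for turn-based games. All proofs are in *SI Appendix*.

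***Theorem 1* (exact enforcement).** *In any finite stochastic game with observed states and actions, the following are equivalent.*

*(a) $X$ has a finite-state strategy that is autocratic even if $Y$ sees its internal state.*

*(b) There is a balanced promise set $Z$ with the following property. For each $a\in\{-1,1\}$, there are plans that never fail and have zero drift, and a function $\psi^a:Z\to\mathbb R$, such that for all $z$ and $y$,*

$$\mathbb E\big[a(\Phi-w(z))+\psi^a(z')-\psi^a(z)\mid z,y\big]\ge0. \qquad [4]$$

*(c) $X$ has a strategy with at most four internal states, and there are functions $w$ and $\psi$ of its configuration, such that $\mathbb E[w(m^0)]=0$ and, for all $m$ and $y$,*

$$\mathbb E[w(m')\mid m,y]=w(m),\qquad \mathbb E[\Phi\mid m,y]=w(m)+\psi(m)-\mathbb E[\psi(m')\mid m,y]. \qquad [5]$$

*The strategy in (c) satisfies $\sup_{\pi_Y}|\bar V_n|=O(1/n)$. If the game is turn-based, then these conditions are also equivalent to:*

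*(d) $X$ has an autocratic strategy, with no restriction on memory.*

Eq. **1** at $\lambda=1$ is the case $w\equiv0$ of Eq. **5**. The potential inequalities of ref. 9 are the case of Eq. **4** with $w\equiv0$, pure actions, and deterministic transitions.

**Enforcement to Arbitrary Accuracy.** When errors are allowed, promises may drift and plans may occasionally fail. For $a\in\{-1,1\}$ and $\varepsilon>0$, an *$(a,\varepsilon)$-certificate* on $Z$ consists of a number $\lambda$ with $0<|1-\lambda|\le\varepsilon$, a plan at each point of $Z$, and a function $\psi:Z\cup\{\bot\}\to\mathbb R$. For all $z\in Z$ and $y\in A_Y$, these must satisfy

$$a\,\mathbb E\big[\Phi-\psi(z)+\lambda\psi(z')\mid z,y\big]\ge-\varepsilon, \qquad [6]$$

$$|(1-\lambda)\psi(z)-w(z)|\le\varepsilon,\qquad |d(z,y)|\le\varepsilon,\qquad a|1-\lambda|\psi(\bot)\le-1/\varepsilon. \qquad [7]$$

Eq. **6** is one side of Eq. **1**, whose last term is negligible when $Z$ is balanced. Eq. **7** ties $\psi$ to the promise, limits the drift, and penalizes failure. We allow $\lambda>1$, in which case $\lambda$ is simply an algebraic parameter.

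***Theorem 2* (enforcement to arbitrary accuracy).** *In any finite stochastic game with observed states and actions, the following are equivalent.*

*(a) For every $\varepsilon>0$, $X$ has an $\varepsilon$-autocratic strategy.*

*(b) For every $\varepsilon>0$, there are $\pi_X$, $n_0$, and $\lambda_0<1$ such that $|\bar V_n|\le\varepsilon$ and $|V_\lambda|\le\varepsilon$ for all $\pi_Y$, all $n\ge n_0$, and all $\lambda\in[\lambda_0,1)$.*

*(c) Some balanced promise set has, for every $\varepsilon>0$ and each $a\in\{-1,1\}$, an $(a,\varepsilon)$-certificate with $\lambda<1$ and another with $\lambda>1$.*

Both sides of $\lambda=1$ appear because $X$ must balance two accounts. One measures how far rewards have strayed from the promise, and the other measures how far the promise has drifted. At a known discount factor, a surplus in one account can pay for a deficit in the other. Without a known horizon, there is no exchange rate between them. Certificates with $\lambda<1$ push the accounts in the same direction, and those with $\lambda>1$ push them in opposite directions.

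Once the number of promises over each state is chosen, Theorems 1(b) and 2(c) are first-order statements about finitely many real numbers. The Tarski–Seidenberg theorem therefore gives the following.

***Corollary.*** *For fixed state and action spaces, the games satisfying Theorem 1(b) form a semialgebraic set, as do those satisfying Theorem 2(c). Both conditions are decidable for games with rational data.*

**Examples.**

***The Big Match.*** In this game (15), $X$ stays or quits, while $Y$ plays left or right. Staying gives $\Phi=-1$ against left and $\Phi=1$ against right. Quitting gives the opposite values and fixes them forever. For each $\lambda<1$, quitting with probability $(1-\lambda)/(2-\lambda)$ solves Eq. **1** exactly.

Nevertheless, no strategy is $\varepsilon$-autocratic for $\varepsilon<1/3$. Let $q$ be the probability that $X$ ever quits against perpetual left. That opponent produces the limit $2q-1$. An opponent who plays left for a long time and then randomizes evenly produces a limit close to $q$. Thus $(1-\varepsilon)/2\le q\le\varepsilon$. This type of obstruction is known (12), and it shows that the certificates with $\lambda>1$ cannot be omitted from Theorem 2.

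***A game with a geometric-mean threshold.*** Fix $p,\rho\in(0,1)$, and put $\rho_1=2$ and $\rho_2=\rho$. There are two live states, $s_1$ and $s_2$, in which $r_Y=-1$. A *fresh* live state is $s_1$ with probability $p$ and $s_2$ otherwise. The game starts in a fresh live state, and transitions from $s_i$ are as follows.

| | $Y$ tests | $Y$ waits |
|---|---|---|
| $X$ quits | absorbing state with $r_Y=-1$ | absorbing state $e_i$ |
| $X$ stays | absorbing state with $r_Y=0$ | fresh live state |

In $e_i$, agent $X$ chooses $r_Y\in\{-1,\rho_i-1\}$ in each round. Its goal is to enforce $V_Y+\gamma=0$.

***Theorem 3* (no algebraic criterion in general).** *In this six-state game, $X$ has an autocratic strategy for every $\gamma\in(0,1)$ if and only if*

$$2^{p}\rho^{1-p}\ge1. \qquad [8]$$

*Consequently, the six-state, two-action games that admit an autocratic strategy do not form a semialgebraic set. In contrast, $\varepsilon$-autocratic strategies exist for all $\gamma\in(0,1)$ and $\varepsilon>0$ whenever $2p+\rho(1-p)\ge1$.*

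The threat of a test forces the quitting probability of $X$ to match its promise. Exact enforcement then makes this probability evolve multiplicatively, which produces the geometric mean. If small errors may cancel over time, then the arithmetic mean suffices.

## Discussion

Theorems 1 and 2 turn the sufficient condition of ref. 3 into necessary and sufficient conditions for undiscounted play. Theorem 3 shows that the restrictions in these results cannot all be removed. No system of polynomial conditions on a number of unknowns bounded in terms of the game's size can characterize exact enforcement in general. It follows that some simultaneous-move games admit autocratic strategies but none of the kind in Theorem 1(a).

We have not characterized exact enforcement by unrestricted strategies in simultaneous-move games, and we do not know whether it is decidable. We also assume observed states and actions, whereas the sufficient condition of ref. 3 allows partial observation. Finally, Eq. **5** suggests adding a promise function to the learning objective of ref. 3. Whether gradient methods can find such a function is a separate question.

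## SI Appendix

### A. Preliminaries

We use the following standard results.

- First-order definable subsets of $\mathbb R^n$ are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $K$ is, for large $K$, a convergent Puiseux series in $1/K$ (16). In particular, if it is bounded, then it converges, and its derivative is eventually at most $K^{-1-\theta}$ in absolute value for some $\theta\in(0,1)$. The use of these facts in stochastic games goes back to Bewley and Kohlberg (17).
- In a finite zero-sum stochastic game of perfect information with long-run average payoff, both agents have pure stationary strategies that are optimal from every state (18).

**Lemma 1.** *Consider a finite Markov decision process with reward $f$. If every pure stationary policy has nonnegative long-run average from every state, then some function $\psi$ satisfies $\mathbb E[f+\psi(m')-\psi(m)\mid m,k]\ge0$ for all states $m$ and actions $k$.*

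*Proof.* Otherwise, Farkas' lemma gives an invariant state-action distribution with negative mean reward. We may take it to be extreme. It is then the stationary law of a pure stationary policy on a recurrent class (19), a contradiction. ∎

**Continuation values.** Fix an ultrafilter on $(0,1)$ converging to $1$, and let $V^*$ be the limit of $V_\lambda$ along it. For every $n$, the value $V^*$ equals the expected value of $V^*$ for the continuation after $n$ rounds.

Given $\pi_X$ and a history $H$, let $U(H)$ and $L(H)$ be the supremum and infimum of the continuation value over strategies of $Y$. Call $\omega(H)=U(H)-L(H)$ the *spread*. Since $Y$ can choose its continuation separately after each of the finitely many next histories $H'$,

$$L(H)\le\mathbb E[L(H')\mid H,y]\le\mathbb E[U(H')\mid H,y]\le U(H)\quad\text{for every }y. \qquad [\mathrm S1]$$

Thus $\omega$ is a nonnegative supermartingale against every $\pi_Y$. Likewise, $\sup_{\pi_Y}V^*$ and $\inf_{\pi_Y}V^*$ are the $\mu^0$-averages of the initial values of $U$ and $L$.

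If $\pi_X$ is autocratic, then the spread vanishes at every history that can occur. In that case $w(H):=U(H)$ has initial mean zero and satisfies $\mathbb E[w(H')\mid H,y]=w(H)$.

### B. Proof of Theorem 1

**(c) implies (a).** Eq. **5** gives $\mathbb E[w(m_t)]=0$ for all $t$, even if $Y$ sees $m_t$. Telescoping gives $|\bar V_n|\le2\|\psi\|_\infty/n$. This also gives (d).

**(b) implies (c).** Take configurations $(z,a)$, put $w(z,a)=w(z)$ and $\psi(z,a)=a(\psi^a(z)+B)$, and start from the balancing lottery. In configuration $(z,a)$, use the plan for sign $a$. After seeing $y$, independently reverse $a$ with probability

$$\frac{\mathbb E[a(\Phi-w(z))+\psi^a(z')-\psi^a(z)\mid z,y]}{\mathbb E[\psi^{1}(z')+\psi^{-1}(z')+2B\mid z,y]}.$$

For large $B$, this number lies in $[0,1]$. A reversal lowers $a\psi(m')$ by $\psi^1(z')+\psi^{-1}(z')+2B$, so it cancels the excess in Eq. **4** exactly. This gives Eq. **5**. The step parallels the two-point construction of ref. 5.

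**(a) implies (b).** Keep only the configurations that can occur. By Section A, with internal states included in histories, each configuration has a value $w(m)$, and $w$ is a martingale against every $\pi_Y$. Hence $a(\Phi-w)$ has long-run average zero under every stationary policy of $Y$. Lemma 1 gives a function $\chi$ on configurations with

$$\mathbb E[a(\Phi-w(m))+\chi(m')-\chi(m)\mid m,y]\ge0.$$

Let $Z$ consist of the least and greatest values of $w$ over each state. For $z\in Z$, let $m(z)$ maximize $\chi$ among configurations with that state and value. The plan at $z$ acts as $m(z)$ does and then replaces $m'$ by the lottery on $Z$ over the same state with mean $w(m')$. It never fails and has zero drift. The same replacement at the start shows that $Z$ is balanced.

Put $\psi^a(z)=\chi(m(z))+Bw(z)^2$. For large $B$, the lottery replacing any $m'$ satisfies

$$\mathbb E[\psi^a]\ge\chi(m')+Bw(m')^2.$$

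Indeed, if $w(m')$ is an endpoint, this follows from the choice of $m(z)$. Otherwise, the lottery has positive variance, and there are only finitely many $m'$. Since $\mathbb E[w(m')^2\mid m,y]\ge w(m)^2$, Eq. **4** follows.

**(d) implies (b) in turn-based games.** Let $J(s)$ be the set of $c$ for which some $\pi_X$, started at $s$, has $V^*=c$ against every $\pi_Y$. When $J(s)\neq\varnothing$, let $l(s)$ and $u(s)$ be its infimum and supremum. These points form a promise set $Z$, which is balanced by Section A.

Call an action $k$ of the moving agent at $s$ *safe* if $J(s')\neq\varnothing$ for all its possible successors $s'$. Let $l(s,k)$ and $u(s,k)$ be the expected values of $l(s')$ and $u(s')$. When $J(s)\neq\varnothing$, the following hold.

- If $Y$ moves, then every action is safe and $l(s,k)\le l(s)\le u(s)\le u(s,k)$.
- If $X$ moves, then $l(s)=\min_k l(s,k)$ and $u(s)=\max_k u(s,k)$, taken over safe actions.

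These follow from the martingale property of continuation values and, in the second case, from the option of playing $k$ and then enforcing values near the endpoints.

Call $k$ *admissible* at $(s,c)\in Z$ if it is safe and $l(s,k)\le c\le u(s,k)$. All actions of $Y$ are admissible, and $X$ always has an admissible action.

Fix $a$ and consider the following finite game of perfect information on $Z$. At $(s,c)$, the mover picks an admissible action. Then $X$ picks a vertex of the polytope of rules for drawing the next promise with mean $c$. Agent $X$ maximizes the long-run average of $a(\Phi-c)$. Let $v$ be the value. If $v\ge0$ on $Z$, then an optimal stationary strategy of $X$ and Lemma 1 give Eq. **4**.

Suppose instead that $\min v=-\kappa<0$. Let $c$ be the greatest promise among the minimizers, and let $C$ be the set of minimizers with promise $c$. Fix an optimal stationary strategy of $Y$. Under it, every choice of $X$ satisfies $\mathbb E[v(z')]\le v(z)$ and preserves the mean promise. Therefore play cannot leave $C$. By Lemma 1, some function $\chi$ on $C$ satisfies

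$$\mathbb E[a(\Phi-c)]\le-\kappa+\mathbb E[\chi(z')]-\chi(z) \qquad [\mathrm S2]$$

for the chosen actions of $Y$ and all admissible actions of $X$.

For any such action, one rule with mean $c$ is a mixture of "always choose $u(s')$" and "always choose $l(s')$." This rule stays in $C$. Hence either $u(s')=c$ for all successors, or $l(s')=c$ for all successors. In particular, all continuation values after the action lie on one side of $c$.

Take $(s_0,c)\in C$ and a strategy of $X$ in the original game that enforces some $w_0\in J(s_0)$ with $|w_0-c|\le\xi$. Let $Y$ use its stationary choices at $(s_t,c)$ until $X$ plays an inadmissible action.

At a state where $X$ moves, $c$ equals $u(s)$ or $l(s)$. Thus the expected continuation values of all safe actions lie on one side of $c$. For inadmissible actions, they are at distance at least $\Delta$ from $c$, for some constant $\Delta>0$. Combining this with the preceding paragraph, every round up to the first inadmissible action satisfies

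$$|w(H)-c|\ge\mathbb E\big[|w(H')-c|\,\mathbf 1_{\rm admissible}\big]+\Delta\,\mathbb P(\text{inadmissible}).$$

An inadmissible action therefore occurs with total probability at most $\xi/\Delta$. Summing Eq. **S2**, and using $\kappa\le2$, gives $a(w_0-c)\le-\kappa+4\xi/\Delta$. This is impossible for small $\xi$. ∎

### C. Proof of Theorem 2

Clearly (b) implies (a). For the other implications, we substitute

$$K=\frac{\lambda}{|1-\lambda|},\qquad b=a\,\mathrm{sgn}(1-\lambda),\qquad g=a|1-\lambda|\psi.$$

The left side of Eq. **6** becomes $\mathbb E[a(\Phi-bg(z))+K(g(z')-g(z))]$. Thus condition (c) says that, for all $a,b\in\{-1,1\}$ and all $\varepsilon>0$, there are $K\ge1/\varepsilon$, plans, and a function $g$ such that

$$\begin{gathered}\mathbb E\big[a(\Phi-w(z))+K(g(z')-g(z))\mid z,y\big]\ge-\varepsilon,\\ |g(z)-bw(z)|\le\varepsilon,\qquad |d(z,y)|\le\varepsilon,\qquad g(\bot)\le-1/\varepsilon.\end{gathered} \qquad [\mathrm S3]$$

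We call $\varepsilon$ the *tolerance* of Eq. **S3**.

**C.1. A counter.** The next lemma is the device of Mertens and Neyman (20). We include a proof because we need the polynomial bound in (ii), and because we will use the lemma for each agent in turn.

**Lemma 2.** *Let $G_K$ be functions on a finite set with $|\partial_KG_K|\le K^{-1-\theta}$ for $K\ge K_0$, where $\theta\in(0,1)$, and let $G$ be their limit. Let $z_t$ be a process on this set, and let $f_t\in[-3,3]$ be revealed in round $t$. Put*

$$Q_0=M=\varepsilon^{-2/\theta^2},\qquad Q_{t+1}=\max\{M,\,Q_t+f_t+3\varepsilon\},\qquad K_t=Q_t^{1+\theta}.$$

*Suppose that, before a stopping time $\tau\le\infty$,*

$$\mathbb E\big[f_t+K_t(G_{K_t}(z_{t+1})-G_{K_t}(z_t))\mid\mathcal F_t\big]\ge-\varepsilon.$$

*Then, for all sufficiently small $\varepsilon$:*

*(i) $\mathbb E[G(z_{\tau'})]\ge G(z_0)-\varepsilon$ for every bounded stopping time $\tau'\le\tau$;*

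*(ii) $\sum_{t<n}(f_t+3\varepsilon)\ge-W$ for all finite $n\le\tau$, where $W\ge0$ and $\mathbb E[W]\le\varepsilon^{-\nu}$.*

*The positive integer $\nu$ and the threshold for $\varepsilon$ depend only on $\theta$, $K_0$, and an upper bound for $\max G-G(z_0)$.*

*Proof.* Let $P(z,Q)=G_{Q^{1+\theta}}(z)-Q^{-\theta}/\theta$. For $Q\ge M$,

$$|P(z,Q)-G(z)|\le2M^{-\theta}/\theta\le\varepsilon/2,\qquad \partial_QP=Q^{-1-\theta}\big(1+O(Q^{-\theta^2})\big).$$

Since $|Q_{t+1}-Q_t|\le4$ and $M^{-\theta^2}=\varepsilon^2$,

$$P(z_{t+1},Q_{t+1})-P(z_{t+1},Q_t)=\frac{Q_{t+1}-Q_t+O(\varepsilon^2)}{K_t}\ge\frac{f_t+2\varepsilon}{K_t}.$$

Hence the conditional expected increment of $P(z_t,Q_t)$ is at least $\varepsilon/K_t$ before $\tau$. This proves (i), and it also gives

$$\varepsilon\,\mathbb E\sum_{t<\tau}K_t^{-1}\le\max G-G(z_0)+\varepsilon.$$

The floor at $M$ acts only when $Q_t\le M+3$, and it then adds at most $3$. Let $W$ be three times the number of such rounds before $\tau$. Since $Q_n\ge Q_0$, the inequality in (ii) holds. In those rounds $K_t\le(M+3)^2$, so $\mathbb E[W]=O(M^2/\varepsilon)$. ∎

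**C.2. (c) implies (b).** For each $(a,b)$, select a solution of Eq. **S3** semialgebraically in $\varepsilon$. Its parameter $K(\varepsilon)$ tends to infinity as $\varepsilon\to0$, so it is continuous and strictly monotone near $0$, and we may reparametrize by $K$. Puiseux expansion gives $\theta\in(0,1)$ and, for all large $K$, solutions $g_K$ with tolerance $K^{-\theta}$ and $|\partial_Kg_K|\le K^{-1-\theta}$ on $Z$. We use the same $\theta$ for all four sign pairs.

*The strategy.* Fix a small $\eta>0$. Constants implied by $O(\cdot)$ below do not depend on $\eta$ or $\pi_Y$. Agent $X$ draws $z_0$ from the balancing lottery and tracks the promise $w_t$ and two accounts,

$$R_t=\sum_{i<t}(\Phi_i-w_i),\qquad D_t=\sum_{i<t}d_i.$$

Here $d_i$ is the drift of the plan used in round $i$ against the action that $Y$ actually played. Thus $w_t-D_t$ is a martingale. After a failure, $X$ plays arbitrarily, and $w_t$ and $D_t$ stay fixed.

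Play is divided into phases $k=1,2,\dots$, starting at times $\tau_k$. Put $\varepsilon_k=\eta/(2k^2)$, so that $\sum_k\varepsilon_k\le\eta$. At time $\tau_k$, choose signs with

$$a_kR_{\tau_k}\le0,\qquad b_kD_{\tau_k}\le0.$$

During phase $k$, start a new counter from Lemma 2 with $\varepsilon=\varepsilon_k$ and $f_t=a_k(\Phi_t-w_t)$. In round $t$, use the $(a_k,b_k)$ plan with parameter $K_t$.

Take $G_K=g_K$ on $Z$ and $G_K(\bot)=-1/\varepsilon_k$. Since $K_t^{-\theta}\le\varepsilon_k$, this only raises the value at $\bot$. The hypothesis of Lemma 2 therefore holds, with $\max G-G(z_{\tau_k})\le2$. Also $|d_t|\le\varepsilon_k$.

Let $r=2\nu+3$. The phase ends at the first $t>\tau_k$ at which $|D_t-D_{\tau_k}|\ge\eta$, or $t$ is a perfect $r$th power, or failure has occurred.

*Failure is rare.* On $Z$ we have $G=b_kw$. For a stopping time $\tau'$ within phase $k$, Lemma 2(i) gives, conditionally on the past at $\tau_k$,

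$$\mathbb E[b_k(w_{\tau'}-w_{\tau_k})]\ge-\varepsilon_k+(\varepsilon_k^{-1}-1)\,\mathbb P(z_{\tau'}=\bot). \qquad [\mathrm S4]$$

The left side is at most $2$. Hence phase $k$ fails with probability at most $3\varepsilon_k$, and the total failure probability is at most $3\eta$.

*The promise stays centered.* Fix $n$, and let $B<\infty$ be the supremum of $\mathbb E[D_\tau^2]$ over stopping times $\tau\le n$. For such a $\tau$, put $\delta_k=D_{\tau\wedge\tau_{k+1}}-D_{\tau\wedge\tau_k}$, so that $|\delta_k|\le2\eta$. By Eq. **S4**, optional stopping, and the choice of $b_k$,

$$\mathbb E[D_{\tau\wedge\tau_k}\delta_k]\le\varepsilon_k\sqrt B.$$

Expanding the square phase by phase gives

$$\mathbb E[D_\tau^2]\le2\eta\sqrt B+2\eta\,\mathbb E\sum_{t<\tau}|d_t|.$$

Choose $\Delta\in(0,1]$ so that distinct promises differ by at least $\Delta$, and assume $\eta\le\Delta/2$. Given the past and the action of $Y$, the variance of $w_{t+1}-w_t$ is at least $\Delta|d_t|-d_t^2\ge\Delta|d_t|/2$. Orthogonality of martingale increments gives

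$$\mathbb E\sum_{t<\tau}|d_t|\le\frac2\Delta\,\mathbb E[(w_\tau-w_0-D_\tau)^2]\le\frac{16+4B}{\Delta}.$$

Thus $B\le\eta(1+B)+2\eta(16+4B)/\Delta$. For small $\eta$, this yields $B=O(\eta)$, uniformly in $n$. Consequently,

$$|\mathbb E[w_t]|=|\mathbb E[D_t]|=O(\sqrt\eta),\qquad \mathbb E\sum_{t\ge0}|d_t|=O(1). \qquad [\mathrm S5]$$

In particular, the number $N$ of phases ended by a movement of $D$ has mean $O(1/\eta)$.

*Rewards track the promise.* Let $W_k$ be the variable of Lemma 2(ii) for phase $k$. For $\tau_k\le t\le\tau_{k+1}$, that lemma and the choice of $a_k$ give

$$|R_t|\le\max\big\{|R_{\tau_k}|+3\varepsilon_k(t-\tau_k)+W_k,\ 2(t-\tau_k)\big\}.$$

Suppose that failure never occurs, and let $k(t)$ be the phase containing round $t$. Then $\lfloor t^{1/r}\rfloor\le k(t)\le t^{1/r}+N+1$, and phases before time $n$ have length $O(n^{1-1/r})$.

The variable $\bar W=\sum_kk^{-(r-1)}W_k$ has mean at most $(2/\eta)^\nu\sum_kk^{-2}$. Induction over phases yields

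$$\frac{|R_n|}n\le O(n^{-1/r})+\frac3n\sum_{t<n}\varepsilon_{k(t)}+\frac{(n^{1/r}+N+1)^{r-1}\,\bar W}{n}.$$

By Markov's inequality for $N$ and $\bar W$, the right side tends to zero in probability on the event of no failure, uniformly in $\pi_Y$. Since $|R_n|/n\le2$ always, Eq. **S5** and the failure bound give

$$\limsup_{n\to\infty}\ \sup_{\pi_Y}|\bar V_n|=O(\sqrt\eta).$$

This proves (b).

**C.3. (a) implies (c).** Let $I(s)$ be the set of $c$ such that, for every $\xi>0$, some $\pi_X$ started at $s$ has $|V^*-c|\le\xi$ against every $\pi_Y$. This set is closed. It is also convex, since $X$ may randomize between strategies. Let $Z$ consist of the endpoints of the nonempty intervals $I(s)$.

For a history $H$ ending in $s$, let $e(H)$ be the distance from $U(H)$ to $I(s)$. Let $\Lambda(H)$ be the lottery on $Z$ over $s$ whose mean is the point of $I(s)$ nearest to $U(H)$. If $I(s)=\varnothing$, put $e(H)=2$ and $\Lambda(H)=\bot$.

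We have $e(H)\to0$ as $\omega(H)\to0$, uniformly over strategies and histories. Indeed, if spreads tend to zero at a fixed state $s$, then every limit point of the values $U(H)$ belongs to $I(s)$. Since $e$ is bounded, random histories satisfy

$$\mathbb E[\omega(H)]\to0\quad\Longrightarrow\quad\mathbb E[e(H)]\to0. \qquad [\mathrm S6]$$

Apply (a) with $\varepsilon\to0$. Along a subsequence, the initial values $U(s)$, for $s$ in the support of $\mu^0$, converge to points of $I(s)$ with mean zero. Hence $Z$ is balanced.

*An auxiliary equation.* Fix signs $a,b$ and $\delta\in(0,1)$. We will solve Eq. **S3** with tolerance $\delta$.

Let $\mathcal P(z)$ be the compact semialgebraic set of plans at $z$ whose drift is at most $\delta$ in absolute value against every $y$. This set is nonempty. To see this, take a strategy enforcing $w(z)$ to within $\xi$, play its first mixed action, and draw $z'$ from $\Lambda(H')$. By Eqs. **S1** and **S6**, the drift tends to zero with $\xi$.

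Set $g_K(\bot)=-1/\delta$, and define $g_K$ on $Z$ by

$$g_K(z)=\min\left\{bw(z),\ \max_{\mathcal P(z)}\min_y\frac{\mathbb E[a(\Phi-w(z))+bw(z)+Kg_K(z')]}{1+K}\right\}. \qquad [\mathrm S7]$$

The right side is a contraction. Its fixed point is semialgebraic in $K$ and bounded in absolute value by $\max\{3,1/\delta\}$. Thus $g_K$ converges to a function $g$, and $|\partial_Kg_K|\le K^{-1-\theta}$ for large $K$ and some $\theta\in(0,1)$.

If $g=bw$ on $Z$, then maximizing plans in Eq. **S7** solve Eq. **S3** for large $K$. Suppose instead that the shortfall $\varphi=bw-g$ has maximum $\kappa>0$ on $Z$. We derive a contradiction.

Let $c$ be the greatest promise among the maximizers of $\varphi$, and let $C$ be the set of maximizers with promise $c$. Since $Z$ is finite, there are $\zeta,\zeta'>0$ such that

$$\varphi(z)+\zeta'(w(z)-c)\le\kappa-\zeta\,\mathbf 1_{z\notin C}\quad\text{for all }z\in Z. \qquad [\mathrm S8]$$

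Put $\kappa'=\min\{\kappa,1\}$ and $\eta=\min\{\delta,\kappa'\}/8$. Fix $z_0=(s_0,c)\in C$, and take $\pi_X$ enforcing $c$ from $s_0$ to within $\xi$. Below, $o(1)$ refers to $\xi\to0$ and is uniform over histories and strategies of $Y$.

*Reading $\pi_X$ as a sequence of plans.* Let $\tau$ be the first time at which

$$\omega(H_t)>\sqrt\xi\qquad\text{or}\qquad\Lambda(H_t)(C)\le1-\eta.$$

For small $\xi$, we have $\tau\ge1$. Put $z_t=(s_t,c)\in C$ for $t<\tau$, and draw $z_\tau$ from $\Lambda(H_\tau)$. Together with the mixed action of $\pi_X$, this rule defines a plan at each history before $\tau$.

At such a history, the mean of $\Lambda(H_t)$ is within $2\eta$ of $c$ and $e(H_t)=o(1)$. Therefore

$$|U(H_t)-c|\le2\eta+o(1). \qquad [\mathrm S9]$$

Given $H_{t+1}$, the mean of the next promise is within $2\eta+e(H_{t+1})$ of $U(H_{t+1})$. By Eqs. **S1** and **S6**, the plan has drift at most $4\eta+o(1)\le\delta$ in absolute value. It thus belongs to $\mathcal P(z_t)$.

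*The reply of $Y$.* On $C$, we have $g_K<bc$ for large $K$, so the second term in Eq. **S7** attains the minimum. Hence, against the current plan and for any large $K$, some action $y$ satisfies

$$\mathbb E\big[a(\Phi_t-c)+K(g_K(z_{t+1})-g_K(z_t))\big]\le g_K(z_t)-bc\le-\kappa'+K^{-\theta}/\theta.$$

Let $Y$ play such an action with $K=K_t$, running the counter of Lemma 2 with

$$G_K=-g_K,\qquad f_t=-a(\Phi_t-c)-\kappa',\qquad\varepsilon=\xi.$$

The counter is a function of the observed history. This defines a strategy of $Y$ in the original game up to time $\tau$, and we extend it arbitrarily afterward. The hypothesis of Lemma 2 holds for small $\xi$.

*The time $\tau$ is finite.* On $\{\tau=\infty\}$, Lemma 2(ii) shows that the upper long-run average of $a(\Phi_t-c)$ is almost surely at most $-\kappa'+3\xi$. Suppose that this event has positive probability. Then $\mathbb P(\tau=\infty\mid\tau>n)\to1$.

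Let $V_n^*$ be the continuation value conditional on $\tau>n$. Upper discounted limits do not exceed upper long-run averages, so Fatou's lemma gives

$$\limsup_n a(V_n^*-c)\le-\kappa'+3\xi.$$

On the other hand, Eq. **S9** and $\omega(H_n)\le\sqrt\xi$ give $|V_n^*-c|\le2\eta+o(1)\le\kappa'/4+o(1)$. These bounds conflict for small $\xi$. Thus $\tau<\infty$ almost surely.

*The contradiction.* Optional stopping in Eq. **S1** gives $\mathbb E[\omega(H_\tau)]\le2\xi$ and $|\mathbb E[U(H_\tau)]-c|\le\xi$. In particular, $\mathbb P(\omega(H_\tau)>\sqrt\xi)=o(1)$. By Eq. **S6** and the definition of $\tau$,

$$\mathbb P(z_\tau=\bot)=o(1),\qquad\mathbb E[w(z_\tau)]=c+o(1),\qquad\mathbb P(z_\tau\notin C)\ge\eta-o(1).$$

Taking expectations in Eq. **S8** now gives

$$\mathbb E[g(z_\tau)]\ge bc-\kappa+\zeta\eta-o(1).$$

However, Lemma 2(i) and bounded convergence give $\mathbb E[g(z_\tau)]\le g(z_0)+\xi=bc-\kappa+\xi$. Since $\zeta\eta>0$ does not depend on $\xi$, this is a contradiction. Hence $g=bw$ on $Z$, which proves (c). ∎

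### D. Proof of Theorem 3

In this section, values refer to $r_Y$. Let $i_0,i_1,\dots$ be the independent indices of the fresh live states, and put $\Pi_t=\prod_{j<t}\rho_{i_j}$. Eq. **8** says that $\mathbb E[\log\rho_{i_0}]\ge0$.

**Sufficiency.** Let $X$ quit in round $t$ with probability $q_t$, where $q_0=\gamma$ and, as long as $q_t<1$,

$$q_{t+1}=\min\Big\{1,\ \frac{\rho_{i_t}q_t}{1-q_t}\Big\}.$$

If the game enters $e_{i_t}$, then $X$ randomizes independently in each round so that the mean reward is

$$v_t=\frac{(1-q_t)q_{t+1}}{q_t}-1\in[-1,\rho_{i_t}-1],$$

with $v_t=-1$ when $q_t=1$.

Consider the process equal to $-q_t$ in live states and to the mean reward after absorption. It is a bounded martingale against every $\pi_Y$. Indeed, testing gives mean $-q_t$, and waiting gives $q_tv_t-(1-q_t)q_{t+1}=-q_t$.

Under Eq. **8**, the random walk $\log\Pi_t$ has nonnegative mean, so $\sum_t\Pi_t=\infty$ almost surely. Either some $q_t$ equals $1$, or $q_t\ge\gamma\Pi_t$ for all $t$. In both cases absorption is almost sure. Hence the long-run payoff of $Y$ is $-\gamma$.

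**Necessity.** Suppose that Eq. **8** fails, so that $\Sigma=\sum_t\Pi_t$ is almost surely finite. Let $\pi_X$ be autocratic, and let $q_t$ be its quitting probability in round $t$ when the game is still live.

By Section A, the continuation value does not depend on what $Y$ does. Testing shows that this value is $-q_t$, so $\mathbb E[q_0]=\gamma$. The value in $e_i$ is at most $\rho_i-1$, so waiting shows that

$$(1-q_t)\,\mathbb E[q_{t+1}\mid i_0,\dots,i_t]\le\rho_{i_t}q_t.$$

Put $u_t=q_t\prod_{j<t}(1-q_j)$. Then $u_t/\Pi_t$ is a nonnegative supermartingale with initial mean $\gamma$. It stays at most $\sqrt\gamma$ with probability at least $1-\sqrt\gamma$. Against an opponent who always waits,

$$\mathbb P(X\text{ ever quits})=\mathbb E\sum_tu_t\le\sqrt\gamma+\mathbb E\big[\min\{1,\sqrt\gamma\,\Sigma\}\big].$$

This bound tends to zero with $\gamma$. For small $\gamma$, the long-run payoff of $Y$ is therefore close to $-1$, and it cannot equal $-\gamma$.

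**The set is not semialgebraic.** The game's data are polynomial in $(p,\rho,\gamma)$. If the existence of an autocratic strategy were a semialgebraic property, then quantifying over $\gamma$ would make the region in Eq. **8** semialgebraic. Its boundary is $\rho=2^{-p/(1-p)}$. As $p\to1$, this positive function decays faster than every power of $1-p$, which no function with a convergent Puiseux expansion can do.

**Approximate enforcement.** If $2p+\rho(1-p)\ge1$, choose $v_i\in[-1,\rho_i-1]$ with $pv_1+(1-p)v_2=0$. In round $0$, let $X$ quit with probability $\gamma$ and give reward $-1$ thereafter. In later rounds, let $X$ quit with a fixed probability $q>0$ and give mean reward $v_i$ in $e_i$.

A test in round $0$ gives $-\gamma$. Otherwise, let $\tau\ge1$ be the first round in which $Y$ would test if the game were still live. The long-run payoff is

$$-\gamma+(1-\gamma)\,\mathbb E\Big[\sum_{1\le t<\tau}q(1-q)^{t-1}v_{i_t}-q(1-q)^{\tau-1}\Big],$$

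where the last term is zero if $\tau=\infty$. The sum extended to $t\le\tau$ has mean zero by optional stopping. The payoff is therefore within $2q$ of $-\gamma$, and $q$ is arbitrary. ∎
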